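\documentclass[12pt]{amsart}
\usepackage[textheight=23.5cm, left=2cm, right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand\ip[2]{\langle#1,#2\rangle}
\renewcommand{\Pr}{\mathrm{P}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\mathfrak{p}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}

\title[Sharp conditions for the CLT for random semigroups]
{The Central Limit Theorem for random semigroups \\ with unbounded generators on Hilbert spaces: \\ a sharp resolvent condition}
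\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the compositions $e^{-L_1t/n}\ldots e^{-L_nt/n}$ on a separable Hilbert space, where $-L_0$ generates a contraction semigroup and the $L_i-L_0$ are i.i.d., centred and uniformly bounded.
They are known to satisfy the Strong Law of Large Numbers in the Strong Operator Topology, uniformly for $t$ in a segment.
We determine when this law can be refined.
The corresponding uniform Central Limit Theorem holds for all such perturbations if and only if the resolvent of $L_0$ is $O(1/\log|\tau|)$ on a vertical line.
The almost sure rate $\sqrt{\log\log n/n}$ at fixed times holds for all such perturbations if and only if the resolvent is $O(\log\log|\tau|/\log|\tau|)$.
Both refinements fail for every unbounded Hamiltonian, for suitable perturbations of rank at most two.
The first criterion becomes false if the semigroup is only assumed to be bounded.
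\end{abstract}

\maketitle

\section{Introduction}

Limit theorems for compositions of random semigroups have a long history.
Kurtz \cite{Kurtz} proved an almost sure random Trotter formula, and versions of the Central Limit Theorem (CLT) for products of random matrices and for random evolutions were found in \cite{Berger, Watkins}.
In quantum simulation such compositions are called random product formulas; see \cite{CHKT} for concentration bounds in finite dimension.

For bounded generators, the Strong Law of Large Numbers (SLLN) was proved in \cite{DS-bounded} on uniformly smooth Banach spaces.
Komagorov \cite{Komagorov} extended it to all Banach spaces and to the norm topology, and gave rates under a type assumption.
A CLT for bounded generators was considered in \cite{Dzhenzher}.
Dzhenzher and Sakbaev \cite{DS} obtained the SLLN in the Strong Operator Topology (SOT), uniformly in time, for bounded random perturbations of an unbounded dissipative generator.
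In \cite[\S4]{DS} they ask for the corresponding CLT with the supremum over $t$, and point out that the question is of interest already on a Hilbert space.

We answer this question for Hilbert spaces.
The uniform CLT is false in general, and the generators for which it holds with every perturbation are exactly those satisfying \emph{Pazy's condition}.
This logarithmic resolvent bound was introduced in \cite{Pazy} as a sufficient condition for eventual differentiability of a semigroup; see \cite{Batty} for its role in perturbation theory.
We also find the exact conditions for a scale of almost sure rates, starting with the rate in the Law of the Iterated Logarithm (LIL).

The obstruction comes from the fact that a change of $t$ or of $n$ rescales all the steps at once.
On a mode of frequency $\tau$ and damping $a$, the normalised error resembles a random trigonometric polynomial with $n/a$ terms.
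As in the theorem of Salem and Zygmund \cite{SZ}, its maximum has order $\sqrt{\log|\tau|/a}$.
For the related scalar problem, the LIL for weighted sums, see \cite{Stadtmuller}.
Most of our work goes into the converse.
Under Pazy's condition, every frequency block $2^j<\log|\tau|\leq2^{j+1}$ may contribute a quantity of order one, so the triangle inequality is not enough.
We derive from dissipativity that these contributions are almost orthogonal, and combine this with chaining in the sense of \cite{Talagrand}.

The results are stated in~\S\ref{s:basic}.
In~\S\ref{s:lin} the compositions are replaced by sums of independent vectors.
The lower bounds are proved in~\S\ref{s:neg}, the upper bounds in~\S\ref{s:pos}, and the example without dissipativity is built in~\S\ref{s:example}.
Some remaining questions are collected in~\S\ref{s:concl}.

\section{Basic notions and results}\label{s:basic}

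Let $\Hcal$ be a separable complex Hilbert space, with inner product linear in the first argument.
Let $-L_0$ be the generator of a strongly continuous semigroup $S(t)=e^{-L_0t}$ on $\Hcal$.
Except in Theorem~\ref{t:example}, we assume, as in \cite{DS}, that $-L_0$ is dissipative; that is, $\norm{S(t)}\leq1$.

An \textbf{\emph{admissible perturbation}} is a sequence $B_1,B_2,\ldots$ of i.i.d.\ strongly measurable random operators such that $\norm{B_k}\leq C$ for a non-random $C$, and $\Expect B_ky=0$ for all $y\in\Hcal$.
It is called \textbf{\emph{elementary}} if $B_k=\eps_kB$, where $B$ is a non-random skew-adjoint operator of rank at most two.
Here and below $\eps_k$ are independent symmetric signs.
Put $L_k:=L_0-B_k$, and for $x\in\Hcal$ put
\[
    Z_n(t):=\sqrt n\left(e^{-L_1t/n}\ldots e^{-L_nt/n}-e^{-L_0t}\right)x.
\]
In this notation the SLLN of \cite{DS} says that $\sup_{t\in[0,T]}\norm{Z_n(t)}=o(\sqrt n)$ a.s.
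The candidate for the limit of $Z_n$ is the centred Gaussian process $Z$ with
\begin{equation}\label{eq:cov}
\begin{gathered}
    \Expect\bigl(\Re\ip{Z(t)}{z}\,\Re\ip{Z(t')}{z'}\bigr)=\int_0^1\Expect f_{t,z}(u)f_{t',z'}(u)\,du,\\
    \text{where}\quad f_{t,z}(u):=t\Re\ip{S(tu)B_1S(t-tu)x}{z}.
\end{gathered}
\end{equation}

A \textbf{\emph{gauge}} is a non-decreasing function $\varphi\colon[16,\infty)\to[1,\infty)$ with $\varphi(2r)=O(\varphi(r))$.
Consider the condition
\begin{equation}\label{eq:P}
    \rho(\tau):=\norm{(1+i\tau+L_0)^{-1}}=O\left(\frac{\varphi(|\tau|)}{\log|\tau|}\right),\qquad\tau\in\R,\quad|\tau|\to\infty.\tag{$P_\varphi$}
\end{equation}
For $\varphi\equiv1$ this is \textbf{\emph{Pazy's condition}}.

\begin{theorem}[Criterion for the uniform CLT; proved in \S\S\ref{s:neg} and \ref{s:pos}]\label{t:clt}
Let $S$ be a contraction semigroup.

\textup{(a)} If Pazy's condition holds, then for every admissible perturbation, every $x\in\Hcal$ and every $T>0$, the processes $Z_n$ converge in distribution in $C([0,T];\Hcal)$ to the Gaussian process \eqref{eq:cov}.

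\textup{(b)} If Pazy's condition fails, then for every $x\neq0$ and every $T>0$ there is an elementary perturbation such that $\sup_{t\in[0,T]}\norm{Z_n(t)}\to\infty$ in probability.
\end{theorem}

\begin{theorem}[Criteria for almost sure rates; proved in \S\S\ref{s:neg} and \ref{s:pos}]\label{t:rate}
Let $S$ be a contraction semigroup.

\textup{(a)} Let $\varphi(r)=\log\log r$, or $\varphi(r)=(\log r)^\alpha$ with $0<\alpha\leq1$.
If \eqref{eq:P} holds, then for every admissible perturbation, every $x\in\Hcal$ and all $0<t_0<T$, almost surely
\[
    \sup_{t\in[t_0,T]}\norm{Z_n(t)}=O\bigl(\sqrt{\varphi(n)}\bigr).
\]
For $\varphi(r)=(\log r)^\alpha$ one may take $t_0=0$.

\textup{(b)} Let $\varphi$ be any gauge for which \eqref{eq:P} fails.
Then for every $x\in\Hcal$ and $t>0$ with $S(t)x\neq0$ there is an elementary perturbation such that almost surely
\[
    \limsup_{n\to\infty}\frac{\norm{Z_n(t)}}{\sqrt{\varphi(n)}}=\infty.
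\]
\end{theorem}

Holomorphic contraction semigroups have $\rho(\tau)=O(1/|\tau|)$, so they satisfy the uniform CLT.
Since $\rho\leq1$, Theorem~\ref{t:rate}(a) with $\alpha=1$ applies to every contraction semigroup.
All the listed rates occur.
Indeed, for the operator of multiplication by $i\xi+\log\xi/\varphi(\xi)$ on $L_2(16,\infty)$, condition \eqref{eq:P} holds and cannot be improved to $o(\cdot)$.
For $\varphi=\log\log$ this gives a generator for which the LIL bound holds and the uniform CLT fails.

\begin{theorem}[Dissipativity is needed; proved in \S\ref{s:example}]\label{t:example}
There are a bounded strongly continuous semigroup on a separable Hilbert space satisfying Pazy's condition, a vector $x$, and an operator $B$ of rank one, such that for $B_k=\eps_kB$ we have $\sup_{t\in[0,1]}\norm{Z_n(t)}\to\infty$ in probability.
\end{theorem}

For closed quantum systems the criteria read as follows.

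\begin{corollary}[Random Hamiltonians]
Let $H$ be an unbounded self-adjoint operator, $L_0=iH$, $x\neq0$ and $T>0$.
Let $\varphi(r)=o(\log r)$ be a gauge.
Then there are self-adjoint operators $V$ and $V'$ of rank at most two with the following properties.
For $L_k=i(H+\eps_kV)$ we have $\sup_{t\in[0,T]}\norm{Z_n(t)}\to\infty$ in probability.
For $L_k=i(H+\eps_kV')$ we have $\limsup_n\norm{Z_n(T)}/\sqrt{\varphi(n)}=\infty$ a.s.
\end{corollary}

\begin{proof}
We have $\rho(\tau)=1$ whenever $-\tau$ lies in the spectrum of $H$, which is unbounded.
Apply parts (b) of Theorems~\ref{t:clt} and~\ref{t:rate}, and multiply the resulting operators $B$ by $i$.
\end{proof}

\section{Reduction to sums of independent vectors}\label{s:lin}

We may assume that $\norm x=1$.
Replacing $L_0$ by $L_0+1$ multiplies $Z_n(t)$ by $e^{-t}$.
So in \S\S\ref{s:lin}--\ref{s:pos} we assume that
\[
    \norm{S(t)}\leq e^{-t},\qquad\rho(\tau)=\norm{R(\tau)}\leq1,\qquad\text{where}\quad R(\tau):=(i\tau+L_0)^{-1}.
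\]
The letters $K,c$ denote positive constants that may change from line to line.
They may depend on $S,x,C,\varphi$ and the time segment, but not on the running indices.
We write $\norm{\cdot}_p$ for the norm in $L_p(\Omega)$.
We use Burkholder's inequality for $\Hcal$-valued martingale differences \cite[Theorem~4.52]{Pisier} in the form
\begin{equation}\label{eq:burk}
    \Bigl\lVert\sum_kd_k\Bigr\rVert_8^2\leq K\sum_k\norm{d_k}_8^2.
\end{equation}
The part of $Z_n$ that is linear in the perturbation is
\[
    Y_n(t):=\sqrt n\,t\int_0^1S(tu)B_{\lceil nu\rceil}S(t-tu)x\,du.
\]
As in \cite{Komagorov}, we view the composition as the solution of an integral equation; as in \cite{DS}, we estimate moments by martingales.

\begin{lemma}\label{l:lin}
\textup{(a)} For $0\leq t\leq t'\leq T$ we have $\norm{Y_n(t')-S(t'-t)Y_n(t)}\leq Kn^{3/2}(t'-t)$, and the same holds for $Z_n$.

\textup{(b)} Almost surely $\sup_{t\in[0,T]}\norm{Z_n(t)-Y_n(t)}\to0$.
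\end{lemma}

\begin{proof}
(a) Put $\beta_t(s):=B_{\lceil n(1-s/t)\rceil}$ for $0\leq s<t$, and $\beta_t(s):=0$ for $s\geq t$.
Let $y_t$ solve
\[
    y_t(r)=S(r)x+\int_0^rS(r-s)\beta_t(s)y_t(s)\,ds.
\]
Then
\[
    S(t'-t)Z_n(t)=\sqrt n\,\bigl(y_t(t')-S(t')x\bigr),\qquad
    S(t'-t)Y_n(t)=\sqrt n\int_0^{t'}S(t'-s)\beta_t(s)S(s)x\,ds.
\]
The functions $\beta_t$ and $\beta_{t'}$ agree outside $\bigcup_{k=1}^n[kt/n,kt'/n]$, a set of measure at most $n(t'-t)$.
This gives the claim for $Y_n$ directly, and for $Z_n$ by Gr\"onwall's inequality.

(b) Fix $t$ and put $h:=t/n$ and $D_k:=\int_0^hS(s)B_kS(h-s)\,ds$.
Then $\Expect D_k=0$ and $\norm{D_k}\leq K/n$.
By the Dyson--Phillips series, $\norm{e^{-L_kh}-S(h)-D_k}\leq K/n^2$.
Put
\[
    p_k:=e^{-L_{k+1}h}\ldots e^{-L_nh}x,\qquad q_k:=p_k-S((n-k)h)x,
\]
so that $\norm{p_k}\leq e^{CT}$.
Telescoping gives
\[
    q_k=\sum_{j>k}S((j-k-1)h)\bigl(p_{j-1}-S(h)p_j\bigr)=\sum_{j>k}S((j-k-1)h)D_jp_j+O(1/n),
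\]
with a non-random bound on the remainder.
Read in decreasing order of $j$, the last summands are martingale differences.
So $\norm{q_k}_8\leq Kn^{-1/2}$ by \eqref{eq:burk}.
Since $Z_n(t)=\sqrt n\,q_0$ and $Y_n(t)=\sqrt n\sum_jS((j-1)h)D_jS((n-j)h)x$, we have
\[
    Z_n(t)-Y_n(t)=\sqrt n\sum_{j=1}^nS((j-1)h)D_jq_j+O(n^{-1/2}).
\]
Using \eqref{eq:burk} again, we get $\norm{Z_n(t)-Y_n(t)}_8\leq Kn^{-1/2}$.
Hence the maximum of $\norm{Z_n-Y_n}^8$ over the grid $[0,T]\cap n^{-2}\mathbb Z$ has expectation at most $Kn^{-2}$, and so tends to zero a.s.
By (a), the supremum of $\norm{Z_n-Y_n}$ over $[0,T]$ exceeds its maximum over the grid by at most $Kn^{-1/2}$.
\end{proof}

For a bounded operator $B$, write $Y_n^B$ for $Y_n$ with $B_k=\eps_kB$.
It is complex-linear in $B$.
Put
\[
    \pf(B):=\sup_F\lim_{n\to\infty}\Expect\max_{(t,z)\in F}\bigl|\Re\ip{Y_n^B(t)}{z}\bigr|,
\]
where $F$ runs over the finite subsets of $[0,T]\times\{\norm z\leq1\}$.
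The limits exist by the next lemma.
Thus $\pf$ is a supremum of continuous real seminorms, and $\pf(iB)=\pf(B)$.

\begin{lemma}\label{l:fidi}
The following holds for any bounded strongly continuous semigroup $S$.

\textup{(a)} Any finite family of the variables $\Re\ip{Y_n(t)}{z}$ has bounded second moments and converges in distribution to the centred Gaussian vector with covariance \eqref{eq:cov}.

\textup{(b)} Let $M$ be the supremum of $\norm{Y_n(t)}$ over a non-empty set of pairs $(n,t)$ with $N/2<n\leq N$ and $t\in[0,T]$.
Then $\Pr\{|M-\Expect M|>r\}\leq2e^{-cr^2}$ for all $r>0$.

\textup{(c)} If $\pf(B)=\infty$, then $\sup_{t\in[0,T]}\norm{Y_n^B(t)}\to\infty$ in probability.
\end{lemma}

\begin{proof}
(a) A linear combination of these variables is a sum of $n$ independent centred terms of size $O(n^{-1/2})$.
The maps $u\mapsto f_{t,z}(u)$ are continuous with values in $L_2(\Omega)$, so the variance converges to the value given by \eqref{eq:cov}.
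Lindeberg's theorem applies.

(b) The variable $M$ is a function of $B_1,\ldots,B_N$, and changing one argument changes it by at most $KN^{-1/2}$.
Apply the bounded differences inequality \cite{McDiarmid}.

(c) The expectation of the supremum tends to infinity by the definition of $\pf$.
Apply (b) with $N=n$.
\end{proof}

\section{Proof of Theorems \ref{t:clt}(b) and \ref{t:rate}(b)}\label{s:neg}

We use Talagrand's minoration for Bernoulli sums \cite[Theorem~6.4.1]{Talagrand}.

\begin{theorem}[Sudakov-type]\label{t:sud}
Let $v^1,\ldots,v^q\in\R^m$ have coordinates at most $\beta$ in absolute value and mutual Euclidean distances at least $d$.
Then, with an absolute constant $c>0$,
\[
    \Expect\max_{l\leq q}\sum_{k=1}^m\eps_kv^l_k\geq c\min\bigl(d\sqrt{\log q},\,d^2/\beta\bigr).
\]
\end{theorem}

\begin{lemma}\label{l:low}
Let $t_*>0$ and $S(t_*)x\neq0$, and put $w:=S(t_*)x/\norm{S(t_*)x}^2$.
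There are $c,\kappa>0$ with the following property.
Suppose that $|\tau|$ is large enough and $\rho(\tau)\log|\tau|\geq1$.
Then there are a unit vector $y$, a positive integer $b\leq|\tau|$ and a finite set $F\subset[t_*,2t_*]$ such that, for $B=\ip{\cdot}{w}y$ and every multiple $N\geq\kappa|\tau|$ of $b$, both
\[
    \Expect\max_{t\in F}\Re\ip{Y_N^B(t)}{y}\qquad\text{and}\qquad\Expect\max_{N/2<n\leq N}\norm{Y_n^B(t_*)}
\]
are at least $c\sqrt{\rho(\tau)\log|\tau|}$.
\end{lemma}

\begin{proof}
A small $\delta\in(0,t_*)$ and a large $\kappa>\max(1,t_*)$ are fixed below, independently of $\tau$.
Put $a:=2/\rho(\tau)$, so that $2\leq a\leq2\log|\tau|$.
Choose a unit vector $y\in D(L_0)$ with $\norm{(i\tau+L_0)y}\leq a$.
Differentiating $e^{-i\tau s}S(s)y$ gives
\begin{equation}\label{eq:mode}
    |\ip{S(s)y}{y}-e^{i\tau s}|\leq as,\qquad s\geq0.
\end{equation}
Put $b:=\lceil\kappa a\rceil$ and $m:=N/b$.
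Let $F$ consist of the points $t_l:=2\pi lb/|\tau|$, with integer $l$, that lie in $[t_*,t_*+\delta]$.
These $l$ satisfy $0<l\leq mt_*/(\pi\kappa)<m/2$.
For large $|\tau|$, their number $q$ satisfies $|\tau|^{1/2}\leq q\leq m$.

To each $l$ assign a pair $(n,t)$.
For the first estimate take $(N,t_l)$, and for the second take $(\lceil Nt_*/t_l\rceil,t_*)$.
In both cases
\[
    N/2<n\leq N,\qquad|t/n-t_l/N|\leq4t_*/N^2,\qquad1\leq\frac t{t_*}\sqrt{\frac Nn}\leq1+\frac\delta{t_*}.
\]
We have $\ip{Y_n^B(t)}{y}=t_*N^{-1/2}\sum_{k\leq n}\eps_k\gamma_k^l$, where $\gamma_k^l$ equals $(t/t_*)\sqrt{N/n}$ times the mean value of
\[
    \ip{S(s)y}{y}\,\ip{S(t-s)x}{w}\qquad\text{over}\quad s\in[(k-1)t/n,\,kt/n].
\]
For $k\leq m$ and such $s$ we have $s\leq4t_*/b$ and $|s-kt_l/N|\leq8t_*/N$.
Hence
\[
    as\leq4t_*/\kappa,\qquad|t-s-t_*|\leq\delta+4t_*/\kappa,\qquad\bigl||\tau|s-2\pi lk/m\bigr|\leq8t_*/\kappa.
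\]
Recall that $\ip{S(t_*)x}{w}=1$.
By \eqref{eq:mode} and strong continuity, we can fix $\delta$ and $\kappa$ so that
\[
    |\Re\gamma_k^l-\cos(2\pi lk/m)|\leq1/4,\qquad k\leq m.
\]
The vectors $(\cos(2\pi lk/m))_{k=1}^m$ with $0<l<m/2$ are orthogonal and have squared length $m/2$.
So the vectors $(\Re\gamma_k^l)_{k=1}^m$ have mutual distances at least $\sqrt m/2$ and coordinates bounded by $5/4$.
By Jensen's inequality, removing the terms with $k>m$ does not increase the expected maximum.
Theorem~\ref{t:sud} therefore bounds both quantities from below by
\[
    cN^{-1/2}\sqrt{m\log q}\geq c\sqrt{\log|\tau|/b}\geq c\sqrt{\rho(\tau)\log|\tau|}.\qedhere
\]
\end{proof}

Note that every operator of rank one equals $B'+iB''$, where $B'$ and $B''$ are skew-adjoint and have rank at most two.

\begin{proof}[Proof of Theorem~\ref{t:clt}(b)]
Choose $t_*\in(0,T/2]$ with $S(t_*)x\neq0$.
The function $\rho(\tau)\log|\tau|$ is unbounded at infinity.
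Letting $N\to\infty$ in the first estimate of Lemma~\ref{l:low}, we see that $y\mapsto\pf(\ip{\cdot}{w}y)$ is unbounded on the unit sphere.
By the Banach--Steinhaus theorem it is infinite at some $y$.
Hence $\pf(B)=\infty$ for a skew-adjoint $B$ of rank at most two.
Apply Lemmas~\ref{l:fidi}(c) and~\ref{l:lin}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rate}(b)]
Let $t_*$ be the given time.
For $N\geq32$ put
\[
    M_N(B):=\max_{N/2<n\leq N}\norm{Y_n^B(t_*)},\qquad\pf_N(B):=\varphi(N)^{-1/2}\Expect M_N(B).
\]
Each $\pf_N$ is a continuous complex seminorm.
In Lemma~\ref{l:low} we may take $N\leq(\kappa+1)|\tau|$, and then $\varphi(N)\leq K\varphi(|\tau|)$.
Since \eqref{eq:P} fails, the numbers $\pf_N(\ip{\cdot}{w}y)$ with $\norm y=1$ are unbounded.
As above, $\sup_N\pf_N(B)=\infty$ for a skew-adjoint $B$ of rank at most two.
By Lemma~\ref{l:fidi}(b), $M_N(B)/\sqrt{\varphi(N)}\to\infty$ in probability along a subsequence, and hence a.s.\ along a further subsequence.
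It remains to use the monotonicity of $\varphi$ and Lemma~\ref{l:lin}(b).
\end{proof}

\section{Proof of Theorems \ref{t:clt}(a) and \ref{t:rate}(a)}\label{s:pos}

First we split the semigroup into frequencies.
For $\lambda=a+i\tau$ with $a\geq0$, put $R_\lambda:=(\lambda+L_0)^{-1}$ and $P_y(\lambda):=\Re\ip{R_\lambda y}{y}$.
Dissipativity of $-L_0$ and of $-L_0^*$ gives
\begin{equation}\label{eq:diss}
    a\norm{R_\lambda y}^2\leq P_y(\lambda),\qquad a\norm{R_\lambda^*y}^2\leq P_y(\lambda).
\end{equation}
In particular, $\Phi(\tau):=(R(\tau)+R(\tau)^*)/(2\pi)\geq0$.
Extend $\ip{S(s)y}{y}$ to $s<0$ by Hermitian symmetry.
The result is continuous and integrable, and has the non-negative Fourier transform $2\pi\ip{\Phi(\tau)y}{y}$.
By Fourier inversion, the measure $\mu_y(d\tau):=\ip{\Phi(\tau)y}{y}\,d\tau$ has mass $\norm y^2$, and for $s\geq0$ and $a>0$
\[
    \ip{S(s)y}{y}=\int e^{is\tau}\mu_y(d\tau),\qquad P_y(a+i\tau)=\int\frac{a\,\mu_y(d\eta)}{a^2+(\tau-\eta)^2}.
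\]
For a Borel set $E\subset\R$ define the weak integral $S_E(s):=\int_Ee^{is\tau}\Phi(\tau)\,d\tau$.
Then $S_\R(s)=S(s)$ for $s\geq0$.
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
    |\ip{S_E(s)y}{z}|\leq\int_E|\ip{\Phi(\tau)y}{z}|\,d\tau\leq\mu_y(E)^{1/2}\mu_z(E)^{1/2}.
\end{equation}
Hence $\norm{S_E(s)y}\leq\mu_y(E)^{1/2}\leq\norm y$, and $s\mapsto S_{[-r,r]}(s)$ is $r$-Lipschitz in the operator norm.

The next lemma gives decay in time while keeping track of the frequencies of both vectors.

\begin{lemma}\label{l:band}
Let $E=\{\tau\in\R:p<|\tau|\leq q\}$, where $0<p<q\leq\infty$.
Let $a>0$ satisfy $a\rho(\tau)\leq1$ for $|\tau|\geq p$.
Define a seminorm $[y]\leq\norm y$ by
\[
    [y]^2:=\int\min\Bigl(1,\frac a{\dist(\eta,E)}\Bigr)\mu_y(d\eta).
\]
Then for all $y,z\in\Hcal$ and $s\geq0$
\[
    |\ip{S_E(s)y}{z}|\leq\frac9{1+as}\,[y]\,[z].
\]
\end{lemma}

\begin{proof}
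Let $\tau\in\overline E$ and $\lambda=a+i\tau$.
The resolvent identity gives
\[
    R(\tau)=(I+aR(\tau))R_\lambda=R_\lambda+aR_\lambda(I+aR(\tau))R_\lambda,
\]
where $\norm{I+aR(\tau)}\leq2$ and all the factors commute.
Together with \eqref{eq:diss} this yields
\[
    \max\bigl(\norm{R(\tau)y}^2,\norm{R(\tau)^*y}^2\bigr)\leq\frac4aP_y(\lambda),\qquad\ip{\Phi(\tau)y}{y}\leq\frac3\pi P_y(\lambda).
\]
The Poisson formula for $P_y$ shows that $aP_y(\lambda)\leq[y]^2$ and $\int_EP_y(a+i\tau)\,d\tau\leq\pi[y]^2$.
Since $R'=-iR^2$ and $|\ip{R^2y}{z}|\leq\norm{Ry}\norm{R^*z}$, we obtain
\[
    \sup_{\tau\in\overline E}|\ip{\Phi(\tau)y}{z}|\leq\frac{[y][z]}a,\qquad\int_E|\ip{\Phi'(\tau)y}{z}|\,d\tau\leq\frac{4[y][z]}a.
\]
Integrate by parts on the two components of $E$; if $q=\infty$, truncate them and pass to the limit.
This gives $|\ip{S_E(s)y}{z}|\leq8[y][z]/(as)$.
By \eqref{eq:cs} the same quantity is at most $[y][z]$, and $\min(1,8/u)\leq9/(1+u)$.
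\end{proof}

For the rest of this section, $\varphi$ is $1$, $\log\log$ or $\log^\alpha$, and \eqref{eq:P} holds.
We allow $t_0=0$ unless $\varphi=\log\log$.
The function $a(r):=c\log r/\varphi(r)$ is non-decreasing on $[16,\infty)$.
Fix $c$ so small that $a(r)\rho(\tau)\leq1$ whenever $|\tau|\geq r\geq16$.

Put $\tau_j:=16^{2^j}$ for $j\geq0$, and $a_j:=a(\tau_{j-1})$ for $j\geq1$.
Given an integer $N>\tau_1$, define $J$ by $\tau_J<N\leq\tau_{J+1}$.
Then $2^J\leq K\log N$, and
\begin{equation}\label{eq:aj}
    a_j\leq K2^j,\qquad2^j/a_j\leq K\varphi(\tau_{j-1})\leq K\varphi(N),\qquad1\leq j\leq J.
\end{equation}
Split $\R$ into the sets
\[
    E_0:=[-\tau_0,\tau_0],\qquad E_j:=\{\tau_{j-1}<|\tau|\leq\tau_j\}\quad(0<j<J),\qquad E_J:=\{|\tau|>\tau_{J-1}\}.
\]
Put $S_j:=S_{E_j}$ and $S^j:=S_0+\ldots+S_j$, so that $S^J=S$.
For $j\geq1$ let $[\cdot]_j$ be the seminorm of Lemma~\ref{l:band} for $E_j$ and $a_j$.
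If $|i-j|\geq2$, then $\dist(E_i,E_j)\geq\tau_{j-1}/2$, and $a_j/\tau_{j-1}\leq K2^{-j}$.
Therefore the seminorms are almost orthogonal:
\begin{equation}\label{eq:orth}
    \sum_{m<j\leq J}[y]_j^2\leq3\mu_y(E_m\cup\ldots\cup E_J)+K2^{-m}\norm y^2,\qquad0\leq m<J.
\end{equation}

For $\theta=(t,v)\in[0,T]\times[1/2,1]$ put
\[
    X_j(\theta):=\sqrt N\,t\int_0^1S^j(tu)B_{\lceil Nvu\rceil}S^j(t-tu)x\,du,\qquad V_j:=X_j-X_{j-1}.
\]
Then $X_J(t,n/N)=\sqrt{N/n}\,Y_n(t)$ for $N/2<n\leq N$.
Each $V_j(\theta)$ is a sum of at most $N$ independent centred vectors of norm at most $KN^{-1/2}$.
Apply the Cauchy--Schwarz inequality on each interval where the index of $B$ is constant.
This gives
\begin{equation}\label{eq:var}
\begin{gathered}
    \sigma_j(\theta,z)^2:=\Expect|\ip{V_j(\theta)}{z}|^2\leq2t\int_0^t\Expect|\ip{Q_j(s)x}{z}|^2\,ds,\\
    \text{where}\quad Q_j(s):=S_j(s)B_1S^j(t-s)+S^{j-1}(s)B_1S_j(t-s).
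\end{gathered}
\end{equation}
Sum over $z$ in an orthonormal basis and use $\norm{S_j(s)}\leq9/(1+a_js)$ to get
\begin{equation}\label{eq:strong}
    \Expect\norm{V_j(\theta)}^2\leq K/a_j.
\end{equation}
Put $\Theta:=[t_0,T]\times[1/2,1]$ and
\[
    \Sigma_m(N):=\sup_{\theta\in\Theta,\ \norm z\leq1}\ \sum_{m<j\leq J}2^{j/2}\sigma_j(\theta,z).
\]

\begin{lemma}\label{l:weak}
We have $\Sigma_0(N)\leq K\sqrt{\varphi(N)}$.
If $\varphi\equiv1$, then $\sup_N\Sigma_m(N)\to0$ as $m\to\infty$.
\end{lemma}

\begin{proof}
If $\varphi=\log^\alpha$, then \eqref{eq:aj} and \eqref{eq:strong} give $2^{j/2}\sigma_j\leq K2^{\alpha j/2}$, and we sum a geometric series.
So let $\varphi$ be $1$ or $\log\log$.
Then $a_j\geq c2^j/j$.

Apply Lemma~\ref{l:band} to the two terms of $\ip{Q_j(s)x}{z}$.
In the second term, replace $s$ by $t-s$ and write it as $\ip{S_j(s)x}{B_1^*S^{j-1}(t-s)^*z}$.
Then replace $S^j(t-s)$ and $S^{j-1}(t-s)$ inside the seminorms by $S(t)$.
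For $\norm z\leq1$, \eqref{eq:var} and Minkowski's inequality give
\begin{equation}\label{eq:sigma}
    \sqrt{a_j}\,\sigma_j(\theta,z)\leq K[z]_j\Bigl(\bigl\lVert[B_1S(t)x]_j\bigr\rVert_2+\zeta_j(t)\Bigr)+K[x]_j\Bigl(\bigl\lVert[B_1^*S(t)^*z]_j\bigr\rVert_2+\chi_j(t)\Bigr),
\end{equation}
where the errors of the replacement are
\begin{align*}
    \zeta_j(t)^2&:=t\int_0^t\frac{a_j}{(1+a_js)^2}\norm{(S^j(t-s)-S(t))x}^2ds,\\
    \chi_j(t)^2&:=t\int_0^t\frac{a_j}{(1+a_js)^2}\max_{i\in\{j-1,j\}}\norm{S^i(t-s)-S(t)}^2ds\geq\zeta_j(t)^2.
\end{align*}

Put $s_j:=2^{-j/2}$ and $r_j:=16\cdot2^{(j-1)/4}\leq\tau_{j-1}$.
The weight $a_j(1+a_js)^{-2}$ has integral $1$ over $(0,\infty)$, and its integral over $(s_j,\infty)$ is at most $1/(a_js_j)\leq Kj2^{-j/2}$.
If $t<2s_j$, then $\chi_j(t)^2\leq4t\leq8\cdot2^{-j/2}$.
Now let $t\geq2s_j$, $s\leq s_j$ and $i\in\{j-1,j\}$.
Splitting the frequencies at $r_j$, we have
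\begin{equation}\label{eq:split}
    S^i(t-s)-S(t)=\bigl(S_{[-r_j,r_j]}(t-s)-S_{[-r_j,r_j]}(t)\bigr)+S_{E'}(t-s)-S_{E''}(t),
\end{equation}
where $E'$ and $E''$ are empty or are sets as in Lemma~\ref{l:band} with $p=r_j$.
The bracket has norm at most $r_js_j\leq K2^{-j/4}$.
By Lemma~\ref{l:band}, the other two terms have norm at most $K/(1+a(r_j)t)$.
Thus for all $t\in[0,T]$
\begin{equation}\label{eq:chi}
    \chi_j(t)^2\leq Kj2^{-j/2}+\frac{Kt}{(1+a(r_j)t)^2}.
\end{equation}
If $\varphi\equiv1$, then $a(r_j)\geq cj$, and $\sum_{j\geq1}t(1+cjt)^{-2}\leq1/c$ for every $t\geq0$.
If $\varphi=\log\log$, then $a(r_j)\geq cj^{2/3}$ and $t\geq t_0>0$.
In both cases $\sum_j\chi_j(t)^2\leq K$.
The first claim now follows from \eqref{eq:aj}, \eqref{eq:orth}, \eqref{eq:sigma} and the Cauchy--Schwarz inequality in $j$.

Let $\varphi\equiv1$.
The same argument gives
\[
    \Sigma_m(N)^2\leq K\sup_{t\in[0,T]}\sum_{m<j\leq J}\Bigl([x]_j^2+\Expect[B_1S(t)x]_j^2+\zeta_j(t)^2\Bigr).
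\]
The seminorms $y\mapsto\mu_y(\{|\tau|>r\})^{1/2}$ are bounded by the norm and decrease to zero as $r\to\infty$.
So they tend to zero uniformly on compact sets, in particular on $\{B_1S(t)x:t\in[0,T]\}$ for each value of $B_1$.
By \eqref{eq:orth} and dominated convergence, the contributions of the first two terms tend to zero uniformly in $N$ and $t$.

Finally, put $\delta_m:=\mu_x(\{|\tau|>r_m\})^{1/2}$, so that $\delta_m\to0$.
For $j>m$, the last two terms of \eqref{eq:split}, applied to $x$, also have norm at most $\delta_m$.
Using $\min(\delta,u)^2\leq\delta^{1/2}u^{3/2}$, we get in place of \eqref{eq:chi}
\[
    \zeta_j(t)^2\leq Kj2^{-j/2}+K\delta_m^{1/2}\,t(1+cjt)^{-3/2}.
\]
Since $\sum_{j\geq1}t(1+cjt)^{-3/2}\leq2/c$, the second claim follows.
\end{proof}

To use Lemma~\ref{l:weak}, we need a deviation bound that respects the variance in each direction separately.
It follows from Talagrand's inequality in the form of \cite[Theorem~1.1]{KleinRio}.

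\begin{theorem}[Klein--Rio]\label{t:kr}
Let $\eta_1,\ldots,\eta_N$ be independent.
Let $\mathcal F$ be a countable family of real measurable functions with $|f(\eta_k)|\leq1$ and $\Expect f(\eta_k)=0$.
Put $W:=\sup_f\sum_kf(\eta_k)$ and $\varsigma:=\sup_f\sum_k\Expect f(\eta_k)^2$.
Then for $r>0$
\[
    \Pr\{W\geq\Expect W+r\}\leq\exp\Bigl(-\frac{r^2}{2\varsigma+4\Expect W+3r}\Bigr).
\]
\end{theorem}

Let $V=\sum_k\eta_k$ be a sum of independent centred vectors with $\norm{\eta_k}\leq\beta$.
Put $\sigma(z):=\norm{\ip Vz}_2$, and let $u>0$.
Apply Theorem~\ref{t:kr} to the functions
\[
    f_z(\eta):=\frac{u\Re\ip\eta z}{\sqrt u\,\sigma(z)+\Expect\norm V+u\beta},
\]
where $z$ runs over a countable dense subset of the unit ball.
Here $\varsigma\leq u$ and $\Expect W\leq u$.
Taking $r=5u$, we see that with probability at least $1-e^{-u}$
\begin{equation}\label{eq:dir}
    \Re\ip Vz\leq6\bigl(\sqrt u\,\sigma(z)+\Expect\norm V+u\beta\bigr)\qquad\text{for all }\norm z\leq1\text{ simultaneously}.
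\end{equation}

Let $\Theta_N$ be the set of points $(t_0+kN^{-2},\,n/N)\in\Theta$ with integer $k\geq0$ and $N/2<n\leq N$.

\begin{lemma}\label{l:chain}
\textup{(a)} For $0\leq j<J$ we have
\[
    \Expect\sup_{\theta\neq\theta'}\frac{\norm{X_j(\theta)-X_j(\theta')}}{|\theta-\theta'|^{1/5}}\leq K\tau_j,
\]
where $\theta,\theta'$ run over $[0,T]\times[1/2,1]$.

\textup{(b)} For $0\leq m<J$ we have
\[
    \Expect\max_{\theta\in\Theta_N}\norm{X_J(\theta)-X_m(\theta)}\leq K\Bigl(\Sigma_m(N)+\sum_{m<j\leq J}\bigl(a_j^{-1/2}+2^{-j}\bigr)+\frac{\log N}{\sqrt N}\Bigr).
\]
\end{lemma}

\begin{proof}
(a) Write
\[
    X_j(\theta)=\sqrt N\int_0^1\mathbf 1_{\{u\leq v\}}\frac tv\,S^j(tu/v)B_{\lceil Nu\rceil}S^j(t-tu/v)x\,du.
\]
The function $S^j$ is $\tau_j$-Lipschitz.
So the integrands for $\theta$ and $\theta'$ differ in norm by at most $K\tau_j|\theta-\theta'|$, except for $u$ between $v$ and $v'$, where they differ by at most $K$.
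In particular, $X_j$ is continuous.
By \eqref{eq:burk} and the Cauchy--Schwarz inequality on each interval $((k-1)/N,k/N]$,
\begin{equation}\label{eq:incr}
    \norm{X_j(\theta)-X_j(\theta')}_8\leq K\tau_j|\theta-\theta'|^{1/2}.
\end{equation}
By the Kolmogorov--Chentsov theorem \cite[Theorem~I.2.1]{RY}, such a bound in two parameters controls the expected H\"older constant of any order less than $1/4$.

(b) For $1\leq j<J$, fix a $\tau_j^{-10}$-net of $\Theta$ with at most $K\tau_j^{20}$ points, and let $\theta_j$ be a point of the net nearest to $\theta$.
Put $\theta_J:=\theta$.
As $\theta$ runs over $\Theta_N$, each $\theta_j$ takes at most $\exp(K_02^j)$ values for some constant $K_0$.
For $j=J$ this holds because $|\Theta_N|\leq KN^3\leq K\tau_{J+1}^3$.
By (a) and \eqref{eq:incr}, for $\norm z\leq1$
\begin{equation}\label{eq:net}
    \Expect\max_{\theta\in\Theta_N}\norm{V_j(\theta)-V_j(\theta_j)}\leq K/\tau_j,\qquad\sigma_j(\theta_j,z)\leq\sigma_j(\theta,z)+K/\tau_j.
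\end{equation}
Let $r\geq1$.
Apply \eqref{eq:dir} to all the vectors $V_j(\theta_j)$, with $u=(K_0+1)2^jr$.
The union of the exceptional events has probability at most $\sum_{j\geq1}e^{-2^jr}\leq e^{-r}$.
Outside this union, by \eqref{eq:strong}, for all $\theta\in\Theta_N$ and $\norm z\leq1$
\[
    \Re\Bigl\langle\sum_{m<j\leq J}V_j(\theta_j),z\Bigr\rangle\leq Kr\sum_{m<j\leq J}\Bigl(2^{j/2}\sigma_j(\theta_j,z)+a_j^{-1/2}+2^jN^{-1/2}\Bigr).
\]
Take the supremum over $z$ and $\theta$, and integrate the tail in $r$.
It remains to use \eqref{eq:net}, together with $2^{j/2}/\tau_j\leq K2^{-j}$ and $2^J\leq K\log N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rate}(a)]
Put $M_N:=\max_{N/2<n\leq N}\sup_{t\in[t_0,T]}\norm{Y_n(t)}$.
By Lemma~\ref{l:lin}(a),
\[
    M_N\leq\max_{\Theta_N}\norm{X_J}+KN^{-1/2}.
\]
Since $X_0(0,v)=0$, Lemma~\ref{l:chain}(a) gives $\Expect\sup\norm{X_0}\leq K$.
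By \eqref{eq:aj} we have $\sum_{j\leq J}a_j^{-1/2}\leq K\sqrt{\varphi(N)}$.
So Lemmas~\ref{l:weak} and~\ref{l:chain}(b) yield $\Expect M_N\leq K\sqrt{\varphi(N)}$.
By Lemma~\ref{l:fidi}(b) and the Borel--Cantelli lemma, almost surely
\[
    M_{2^k}\leq K\sqrt{\varphi(2^k)}+K\sqrt{\log k}\qquad\text{for all large }k.
\]
Here $\log k=O(\varphi(2^k))$, and $\varphi(2^k)=O(\varphi(n))$ for $2^{k-1}<n\leq2^k$.
Lemma~\ref{l:lin}(b) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:clt}(a)]
By Lemmas~\ref{l:lin}(b) and~\ref{l:fidi}(a), it suffices to prove that $(Y_n)$ is tight in $C([0,T];\Hcal)$.
Take $\varphi\equiv1$, $t_0=0$ and $N=n$.
For fixed $m$ and $n$ so large that $J>m$, put $Y_{n,m}(t):=X_m(t,1)$.

The sequence $(Y_{n,m})_n$ is tight.
Indeed, it starts at zero and is equicontinuous in probability by Lemma~\ref{l:chain}(a).
Moreover, let $\Pi_d$ be orthogonal projections of finite rank increasing to $I$.
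As in \eqref{eq:var}, for each $t$
\[
    \sup_n\Expect\norm{(I-\Pi_d)Y_{n,m}(t)}^2\leq t\int_0^t\Expect\norm{(I-\Pi_d)S^m(s)B_1S^m(t-s)x}^2ds\xrightarrow[d\to\infty]{}0.
\]
So the values $Y_{n,m}(t)$ are tight in $\Hcal$, and the Arzel\`a--Ascoli criterion applies.

For $t'\in[0,T]$, let $t$ be the largest point of $n^{-2}\mathbb Z$ not exceeding $t'$.
By Lemma~\ref{l:lin}(a),
\[
    \norm{Y_n(t')-Y_{n,m}(t')}\leq Kn^{-1/2}+\max_{\Theta_n}\norm{X_J-X_m}+\norm{S(t'-t)Y_{n,m}(t)-Y_{n,m}(t')}.
\]
By tightness of $(Y_{n,m})_n$ and strong continuity of $S$, the supremum of the last term over $t'$ tends to zero in probability as $n\to\infty$.
Since $a_j\geq c2^j$, Lemmas~\ref{l:weak} and~\ref{l:chain}(b) now give, for every $\delta>0$,
\[
    \lim_{m\to\infty}\limsup_{n\to\infty}\Pr\Bigl\{\sup_{[0,T]}\norm{Y_n-Y_{n,m}}>\delta\Bigr\}=0.
\]
In a complete separable metric space, a sequence approximated in this sense by tight sequences is itself tight.
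\end{proof}

\section{Proof of Theorem \ref{t:example}}\label{s:example}

We use multipliers on a conditional basis, a device known from \cite{BC}.
Let $(f_k)$ be a normalised conditional Schauder basis of a Hilbert space $\Hcal_1$ (see \cite[\S2.b]{LT}), with biorthogonal system $(f_k^*)$.
By Abel summation, a multiplier $f_k\mapsto m_kf_k$ has norm at most $K(\sup_k|m_k|+\sum_k|m_{k+1}-m_k|)$.
Put
\[
    b_0:=2,\qquad a_k:=b_{k-1}^2,\qquad b_k:=e^{a_k},\qquad\lambda_k:=a_k-ib_k\qquad(k\geq1).
\]
On $\Hcal:=\mathbb Cx\oplus\Hcal_1$, where $\norm x=1$, define $S(t)x:=x$ and $S(t)f_k:=e^{-\lambda_kt}f_k$.

\emph{The semigroup.}
The sum of $|e^{-\lambda_kt}|$ over the indices with $a_kt\geq1$ is at most $K$.
So is the sum of $|1-e^{-\lambda_kt}|$ over the indices with $b_kt\leq1$.
At most one index belongs to neither group.
Hence $S$ is bounded, and it is strongly continuous by density.

On $\Hcal_1$, the operator $(1+i\tau+L_0)^{-1}$ is the multiplier $m_k=(1+a_k+i(\tau-b_k))^{-1}$.
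For large $|\tau|$ there are at most $\log|\tau|$ indices with $b_k\leq|\tau|/2$, and for them $|m_k|\leq2/|\tau|$.
For the other indices $a_k>\log(|\tau|/2)$, and the sum of $1/a_k$ over them is at most $2/\log(|\tau|/2)$.
So Pazy's condition holds.

\emph{The perturbation.}
Let $T=1$ and $B=\ip{\cdot}{x}y$ with $y\in\Hcal_1$.
Then $BS(s)B=0$, so $Z_n=Y_n^B$.
By Lemma~\ref{l:fidi}(c) and the Banach--Steinhaus theorem, it suffices to show that $\pf(\ip{\cdot}{x}y)$ is unbounded on the unit sphere of $\Hcal_1$.

Let $y$ be a unit vector in the span of finitely many $f_k$, let $\norm z=1$, and put $\gamma_k:=\ip y{f_k^*}\ip{f_k}z$.
Then $|\gamma_k|\leq K$.
Since the basis is conditional, $\sum_k|\gamma_k|$ can be made arbitrarily large.
By Lemma~\ref{l:fidi}(a), the finite-dimensional distributions of $\Re\ip{Y_n^B(t)}{z}$ converge to those of $tG(t)$, where
\[
    G(t):=\Re\sum_k\gamma_k\int_0^1e^{-\lambda_ktu}\,dW(u)
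\]
and $W$ is a standard real Wiener process.
The process $G$ is continuous, so it remains to prove that
\begin{equation}\label{eq:goal}
    \Expect\sup_{t\in[1/2,1]}G(t)\geq c\sum_k|\gamma_k|-K.
\end{equation}

Let $G_k(t)$ be the part of the $k$-th integral taken over $[1/b_k,1/b_{k-1}]$.
The processes $G_k$ are independent, and the discarded parts are small on $[1/2,1]$.
Indeed, the part over $[0,1/b_k]$ and its derivative in $t$ have $L_2$-norms at most $2b_k^{-1/2}$.
So its expected maximal modulus is at most $Kb_k^{-1/2}$.
The part over $[1/b_{k-1},1]$ has $L_2$-norm at most $e^{-b_{k-1}/2}$, and its derivative has $L_2$-norm at most $2b_ke^{-b_{k-1}/2}$.
By Dudley's entropy bound \cite[Theorem~11.17]{LedouxTalagrand}, its expected maximal modulus is at most
\[
    Ke^{-b_{k-1}/2}\sqrt{\log b_k}=Kb_{k-1}e^{-b_{k-1}/2}.
\]
Both bounds are summable in $k$.
So it suffices to prove \eqref{eq:goal} for $\Re\sum_k\gamma_kG_k$.

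Put $t_0:=1/2$.
Given $t_{k-1}$, let $t_k$ be the first point at which $\Re(\gamma_kG_k)$ attains its maximum over the set
\[
    \bigl\{t_{k-1}+lb_k^{-3/4}:\ l\in\mathbb Z,\ 0\leq l\leq b_k^{1/4}\bigr\}.
\]
This set lies in $[1/2,1]$ and is independent of $G_k$.
Condition on it, and let $t\neq t'$ be two of its points.
The variance of $\Re(\gamma_kG_k(t)-\gamma_kG_k(t'))$ is at least
\[
    |\gamma_k|^2\int_{1/a_k}^{2/a_k}\Bigl(e^{-a_ktu}\cos(b_ktu+\arg\gamma_k)-e^{-a_kt'u}\cos(b_kt'u+\arg\gamma_k)\Bigr)^2du.
\]
Expand the square.
The non-oscillating terms contribute at least $e^{-4}/a_k$ to the integral.
The other terms have monotone amplitudes bounded by $1$ and frequencies at least $b_k^{1/4}$, so they contribute $O(b_k^{-1/4})$.
For large $k$, Sudakov's inequality for Gaussian vectors \cite[Theorem~3.18]{LedouxTalagrand} therefore gives
\[
    \Expect\Re(\gamma_kG_k(t_k))\geq c|\gamma_k|a_k^{-1/2}\sqrt{\log b_k}=c|\gamma_k|.
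\]
For the finitely many remaining $k$, this expectation is non-negative.

Put $t_\infty:=\lim t_k$.
Then $|t_\infty-t_k|\leq2b_{k+1}^{-1/2}$.
Also $\Expect\sup_{[1/2,1]}|G_k'|\leq Kb_k^2$, because $G_k'(t)$ and $G_k''(t)$ have $L_2$-norms at most $|\lambda_k|^2$.
Since $\sum_kb_k^2b_{k+1}^{-1/2}<\infty$, evaluation at $t_\infty$ proves \eqref{eq:goal}.
\qed

\section{Discussion and conclusion}\label{s:concl}

By Lemmas~\ref{l:lin} and~\ref{l:fidi}, finite families of the variables $\ip{Z_n(t)}{z}$ are asymptotically Gaussian for every contraction semigroup.
The conditions on the generator come from taking a supremum, over $t$ in the CLT and over $n$ in the LIL.
The geometry of the space is not the obstacle here: all our counterexamples act on Hilbert spaces and use perturbations with two values and rank at most two.

Some questions remain.
In the iterated logarithm case, Theorem~\ref{t:rate}(a) gives the order of the error but not the constant or the cluster set.
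It is also proved only on segments away from zero, because our bound for the sum of the terms \eqref{eq:chi} is not uniform as $t\to0$ in that case.

The upper bounds use the positivity of $\Phi$, which is special to contraction semigroups on Hilbert spaces, and Theorem~\ref{t:example} shows that boundedness cannot replace it.
It would be interesting to know what takes the place of Pazy's condition for contraction semigroups on $L_p$ with $p>2$, and for semigroups of quantum channels on the trace class.

\begin{thebibliography}{99}

\bibitem{Kurtz} T.\,G. Kurtz, \emph{A random Trotter product formula}, Proc. Amer. Math. Soc. \textbf{35} (1972), 147--154.

\bibitem{Berger} M.\,A. Berger, \emph{Central limit theorem for products of random matrices}, Trans. Amer. Math. Soc. \textbf{285} (1984), 777--803.

\bibitem{Watkins} J.\,C. Watkins, \emph{A central limit problem in random evolutions}, Ann. Probab. \textbf{12} (1984), 480--513.

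\bibitem{CHKT} C.-F. Chen, H.-Y. Huang, R. Kueng and J.\,A. Tropp, \emph{Concentration for random product formulas}, PRX Quantum \textbf{2} (2021), 040305.

\bibitem{DS-bounded} S.\,V. Dzhenzher and V.\,Zh. Sakbaev, \emph{The Strong Law of Large Numbers for random semigroups on uniformly smooth Banach spaces}, Adv. Oper. Theory \textbf{11}, article 4, doi:10.1007/s43036-025-00481-7.

\bibitem{Komagorov} A.\,E. Komagorov, \emph{Strong law of large numbers for random semigroups in norm topology}, arXiv:2610.41346.

\bibitem{Dzhenzher} S.\,V. Dzhenzher, \emph{The Central Limit Theorem for random exponents on a Hilbert space in the Weak Operator Topology}, preprint, 2025.

\bibitem{DS} S.\,V. Dzhenzher and V.\,Zh. Sakbaev, \emph{The Strong Law of Large Numbers for random semigroups with unbounded generators on uniformly smooth Banach spaces}, Infin. Dimens. Anal. Quantum Probab. Relat. Top. (2026), doi:10.1142/S0219025726500049.

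\bibitem{Pazy} A. Pazy, \emph{On the differentiability and compactness of semi-groups of linear operators}, J. Math. Mech. \textbf{17} (1968), 1131--1141.

\bibitem{Batty} C.\,J.\,K. Batty, \emph{Differentiability of perturbed semigroups and delay semigroups}, Banach Center Publ. \textbf{75} (2007), 39--53.

\bibitem{SZ} R. Salem and A. Zygmund, \emph{Some properties of trigonometric series whose terms have random signs}, Acta Math. \textbf{91} (1954), 245--301.

\bibitem{Stadtmuller} U. Stadtm\"uller, \emph{A note on the law of iterated logarithm for weighted sums of random variables}, Ann. Probab. \textbf{12} (1984), 35--44.

\bibitem{Talagrand} M. Talagrand, \emph{Upper and Lower Bounds for Stochastic Processes}, 2nd ed., Springer, 2021.

\bibitem{Pisier} G. Pisier, \emph{Martingales in Banach Spaces}, Cambridge University Press, 2016.

\bibitem{McDiarmid} C. McDiarmid, \emph{On the method of bounded differences}, in: Surveys in Combinatorics, Cambridge University Press, 1989, 148--188.

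\bibitem{KleinRio} T. Klein and E. Rio, \emph{Concentration around the mean for maxima of empirical processes}, Ann. Probab. \textbf{33} (2005), 1060--1077.

\bibitem{RY} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.

\bibitem{BC} J.-B. Baillon and Ph. Cl\'ement, \emph{Examples of unbounded imaginary powers of operators}, J. Funct. Anal. \textbf{100} (1991), 419--434.

\bibitem{LT} J. Lindenstrauss and L. Tzafriri, \emph{Classical Banach Spaces I}, Springer, 1977.

\bibitem{LedouxTalagrand} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.

\end{thebibliography}

\end{document}
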